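# The Average Nash Gap in Bimatrix Games with an α-Potential Has a Sharp Computational Threshold at α/4

Claude

*Autonomous unpublished manuscript*

***Abstract*— An α-potential tracks every unilateral change of value up to an error α, and the known general guarantees for games that admit one are α or worse. We study the best accuracy that an efficient algorithm can reach with two agents, one state and no constraints, that is, in bimatrix games. An anchored exponential-weights dynamic makes the average of the two Nash gaps at most α/4 + δ, in time polynomial in the size of the game and 1/δ. For every fixed c < 1/4, reaching average gap cα is PPAD-complete, even when 1/α is polynomially bounded. The same threshold holds for ordinary ϵ-Nash equilibria of symmetric games. In asymmetric games, ordinary ϵ-Nash equilibria are hard below α/4 and tractable above 8α/27. For well-supported equilibria the threshold is α. The hardness results use the recent PPAD-hardness of quadratic min-max optimization, and they carry over to constrained Markov games.**

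## I. Introduction

Potential games [1] are tractable because each profitable deviation raises one common function. Few games have such a function exactly. This has motivated near-potential games [2] and Markov α-potential games [3], in which the function may err by α. A maximizer of an α-potential is an α-Nash equilibrium. Das and Eksin [4] analyze sequential best responses in constrained Markov games for every accuracy $\epsilon>4\alpha$, and they note this restriction as a limitation of their dynamic. Later methods, such as [5], [6], also have an error floor set by the violation of the potential property. This raises the question of how much of the floor is due to the algorithms and how much to the games.

For two agents, known complexity results leave a wide gap. Any bimatrix game acquires an α-potential once its rewards are scaled into $[0,\alpha]$. Scaling shows that accuracy $\alpha/\mathrm{poly}(m)$ is PPAD-hard with $m$ actions [7]. It also shows that some small constant multiple of α needs quasi-polynomial time, under the exponential time hypothesis for PPAD [8]. It is not expected to give PPAD-hardness at any constant multiple of α, because the scaled games can be solved to that accuracy in quasi-polynomial time [9]. On the algorithmic side, the guarantees $1/2$ [10], $0.3393+\delta$ [11] and $1/3+\delta$ [12] are fractions of the whole reward range, which may be far larger than α. Constant-accuracy PPAD-hardness is known for multiplicative approximation [13], and sharp thresholds are known for graphical games with many agents [14].

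We show that the threshold for the average Nash gap in bimatrix games is exactly $\alpha/4$ (Theorem 1). Our algorithm freezes half of each policy at a maximizer of the potential. It builds the other half by exponential weights [15], with the competitive part of the game at full strength and the cooperative part phased in linearly.

For the matching lower bound, we use a race in which each agent wants to be slightly ahead of the other. The race keeps the average gap near or above $\alpha/4$ for as long as it runs. A long race therefore lets a weak conflict of interest move a variable against much larger common rewards. We attach it to a cyclic game that encodes quadratic min-max optimization. That problem was proved PPAD-hard in [16] and concurrently in [17], building on [18]. The race is a confined variant of Wald's game of naming the larger number [19], and the cyclic game is in the spirit of Shapley's example [20].

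*Notation:* We write $[k]=\{1,\dots,k\}$, and $e_i$ for a unit vector. For a matrix $M$, we let $M(x,y)=x^\top My$ and $\|M\|=\max_{i,j}|M_{ij}|$. For a vector $v$, $\max v$ is its largest entry and $\operatorname{osc}v=\max v-\min v$. The vector $\operatorname{softmax}(v)$ is the distribution proportional to $(e^{v_i})_i$. The map $\operatorname{clip}$ projects onto $[-1,1]$.

## II. Bimatrix games with an α-potential

### A. Game definition

Two agents have at most $m\ge2$ actions each. Their reward matrices $R$ and $C$ are rational, with entries in $[-1,1]$ unless stated otherwise. A profile $(x,y)$ is a pair of independent randomized policies, with values $R(x,y)$ and $C(x,y)$. The game is *symmetric* if $C=R^\top$.

This is the model of [4] with two agents, one state and zero costs. Discounting multiplies α and all value differences by the same factor, so we omit it.

### B. Solution concepts

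**Definition 1** *The Nash gaps of $(x,y)$ are*
$$G_1=\max(Ry)-R(x,y),\qquad G_2=\max(C^\top x)-C(x,y).$$
*The average gap, or exploitability, is $\bar G=(G_1+G_2)/2$. The profile is an ϵ-Nash equilibrium (ϵ-NE) if $G_1,G_2\le\epsilon$. It is an ϵ-well-supported equilibrium (ϵ-WSNE) if every action played with positive probability is within ϵ of a best response.*

### C. The α-potential

**Definition 2** *A function $\Psi$ on profiles is an α-potential if, under every unilateral deviation, the change in $\Psi$ and the change in the deviator's value differ by at most α.*

Subtracting a number $g_j$ from column $j$ of $R$, or a number $h_i$ from row $i$ of $C$, changes no incentives. Consider the linear program
$$\alpha^*=\min_{g,h}\ \max_{i,j}\ \big|(R_{ij}-g_j)-(C_{ij}-h_i)\big|. \tag{1}$$
We *normalize* a game by subtracting an optimal $g$ and $h$.

**Lemma 1** *If the game has an α-potential, then $\alpha^*\le\alpha$. It can be normalized in polynomial time so that $\|R-C\|\le\alpha^*$, $\|R\|,\|C\|\le9$, and symmetry is preserved. After normalization, $\Phi=(R+C)/2$ is an $\alpha^*$-potential.*

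*Proof:* Restrict $\Psi$ to pure profiles. Each column of $R-\Psi$ and each row of $C-\Psi$ has oscillation at most α. Taking $g_j$ and $h_i$ to be the midpoints of their ranges gives $\alpha^*\le\alpha$.

Since $\alpha^*\le2$, an optimum has $|g_j-h_i|\le4$ for all $i,j$. Fixing $h_1=0$ gives $|g_j|\le4$ and $|h_i|\le8$. In a symmetric game $(h,g)$ is also optimal, and we use the average of the two optima. Finally, $R-\Phi=\Phi-C$ has entries in $[-\alpha^*/2,\alpha^*/2]$. ∎

## III. Anchored exponential-weights dynamics

Algorithm 1 takes a normalized game, an *anchor* profile $(x^\circ,y^\circ)$, a weight $p\in[0,1]$ and a tolerance $\delta\in(0,1)$. Its parameters are
$$K=18,\qquad \eta=\frac{8\ln m}{\delta},\qquad T=\Big\lceil\frac{64K^2\ln m}{\delta^2}\Big\rceil .$$

**Algorithm 1** Anchored Exponential Weights

1. Set $q=1-p$, $W=pR+qC$, $X_0=0$ and $Y_0=0$.
2. **For** $t=0,\dots,T-1$, with $s_t=t/T$:
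   - $U_t=s_t\,p^2Ry^\circ+pq\,\big(R-(1-s_t)W\big)Y_t$
   - $V_t=s_t\,q^2C^\top x^\circ+pq\,\big(C-(1-s_t)W\big)^\top X_t$
   - $x_t=\operatorname{softmax}(\eta U_t)$ and $y_t=\operatorname{softmax}(\eta V_t)$
   - $X_{t+1}=X_t+x_t/T$ and $Y_{t+1}=Y_t+y_t/T$
3. **Return** $\bar x=qx^\circ+pX_T$ and $\bar y=py^\circ+qY_T$.

The main case is $p=1/2$, where $W=\Phi$. Agent 1 then evaluates the history with the matrix $(R-C)/2+s_t\Phi$, so the interaction starts as zero-sum and ends as the true game.

Ordinary exponential weights controls only the rewards of pairs $(x_t,y_t)$ from the same round. The growing weight on $\Phi$ also brings in every pair $(x_t,y_{t'})$ from different rounds. These terms add up to the value of the product profile, which is what a Nash gap involves.

## IV. Analysis of the threshold

**Theorem 1 (Main Result)** *Consider bimatrix games with an α-potential, and let $\delta\in(0,1/4)$.*

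*(a) Without knowledge of α or of the potential, each of the following can be computed deterministically in time polynomial in the input size and $1/\delta$:*

1. *a profile with $\bar G\le\alpha/4+\delta$;*
2. *an $(8\alpha/27+\delta)$-NE;*
3. *a symmetric $(\alpha/4+\delta)$-NE, if the game is symmetric;*
4. *a pure α-WSNE.*

*(b) For every fixed δ, computing each of the following is PPAD-complete, even when $\|R-C\|\le\alpha$ and $1/\alpha$ is polynomially bounded in $m$:*

1. *a profile with $\bar G\le(1/4-\delta)\alpha$;*
2. *a $(1/4-\delta)\alpha$-NE, even if the game is symmetric;*
3. *a $(1-\delta)\alpha$-WSNE.*

Item (a4) is the standard guarantee for a potential maximizer [2], [3]. We include it because (b3) shows that it is optimal.

**Remark 1** *Part (b) applies to constrained Markov α-potential games, since a one-state game with zero costs and positive budgets satisfies the assumptions of [4]. Part (a) is proved only for two agents, one state and no constraints.*

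**Remark 2** *Part (a) also holds when the rewards are learned from bounded noisy samples. With $O(m^2\delta^{-2}\ln(m/\beta))$ samples, all entries are estimated within δ with probability at least $1-\beta$. Such errors change $\alpha^*$ and every reward comparison by at most $2\delta$, so each guarantee loses $O(\delta)$.*

**Remark 3** *Every game with rewards in $[0,1]$ has $\alpha^*\le1$. Item (a2) thus gives an $(8/27+\delta)$-NE of any such game, which may be compared with $1/3+\delta$ in [12].*

We first analyze Algorithm 1 and then develop the three parts of the reduction.

### A. The guarantee of the dynamics

**Lemma 2** *Suppose $\|R-C\|\le\alpha$ and $\|R\|,\|C\|\le9$. Let*
$$\Gamma=\max\Big\{0,\ \max_t\Phi(x_t,y_t)-\Phi(x^\circ,y^\circ)\Big\}.$$
*The output of Algorithm 1 satisfies*
$$pG_1+qG_2\le pq\big(1+|p-q|\big)\alpha+pq\,\Gamma+\delta. \tag{2}$$

*Proof:* We may take $\alpha=\|R-C\|$, so $\alpha\le K$. Adding one constant to both reward matrices changes neither the iterates nor the gaps. We may therefore assume $\Phi(x^\circ,y^\circ)=0$ and $\|R\|,\|C\|\le K$. With $D=R-C$,
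$$R-W=qD,\qquad C-W=-pD,\qquad W=\Phi+\tfrac12(p-q)D. \tag{3}$$

Write $X=X_T$ and $Y=Y_T$, and define $U_T,V_T$ by the formulas of the algorithm with $s_T=1$. Then $U_T=pR\bar y$ and $V_T=qC^\top\bar x$. Hence
$$pG_1+qG_2=\max U_T+\max V_T-W(\bar x,\bar y), \tag{4}$$
where
$$W(\bar x,\bar y)=pqW(x^\circ,y^\circ)+p^2W(X,y^\circ)+q^2W(x^\circ,Y)+pqW(X,Y). \tag{5}$$

The increments of the scores are
$$\begin{aligned}
U_{t+1}-U_t&=\tfrac1T\big[p^2Ry^\circ+pq(R-(1-s_t)W)y_t+pq\,WY_{t+1}\big],\\
V_{t+1}-V_t&=\tfrac1T\big[q^2C^\top x^\circ+pq(C-(1-s_t)W)^\top x_t+pq\,W^\top X_{t+1}\big].
\end{aligned}$$
Both have sup norm at most $2K/T$. Let $\Lambda(U)=\eta^{-1}\ln\sum_ie^{\eta U_i}$, so that $\Lambda(U)\ge\max U$. Hoeffding's lemma gives
$$\Lambda(U+v)\le\Lambda(U)+\langle\operatorname{softmax}(\eta U),v\rangle+\tfrac\eta2\|v\|_\infty^2 .$$
Summing over $t$ for both agents, with $U_0=V_0=0$, yields
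$$\max U_T+\max V_T\le\Sigma+\frac{2\ln m}\eta+\frac{4\eta K^2}T\le\Sigma+\frac{3\delta}4, \tag{6}$$
where $\Sigma=\sum_t\big(\langle x_t,U_{t+1}-U_t\rangle+\langle y_t,V_{t+1}-V_t\rangle\big)$.

The last terms of the increments contain each pair $(x_t,y_{t'})$ once if $t\ne t'$ and twice if $t=t'$. Thus
$$\frac1T\sum_t\big[W(x_t,Y_{t+1})+W(X_{t+1},y_t)\big]\le W(X,Y)+\frac KT .$$
By (3), $R+C-2(1-s)W=2s\Phi-(1-s)(p-q)D$. We also have $\frac1T\sum_t2s_t\le1$ and $\frac1T\sum_t(1-s_t)=\frac12+\frac1{2T}$. Therefore
$$\Sigma\le p^2R(X,y^\circ)+q^2C(x^\circ,Y)+pq\Big[W(X,Y)+\Gamma+\frac{|p-q|\alpha}2+\frac{2K}T\Big].$$

Now subtract (5). The term $W(X,Y)$ cancels, and (3) gives
$$\begin{aligned}\Sigma-W(\bar x,\bar y)\le{}&p^2q\,D(X,y^\circ)-pq^2D(x^\circ,Y)-\tfrac12pq(p-q)D(x^\circ,y^\circ)\\&+pq\Big[\Gamma+\frac{|p-q|\alpha}2\Big]+\frac K{2T}.\end{aligned}$$
The first two terms sum to at most $pq\alpha$. The third is at most $pq|p-q|\alpha/2$, and $K/(2T)\le\delta/4$. Together with (4) and (6), this proves (2). ∎

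### B. The race

Let $\psi$ be the projection of $\mathbb R$ onto $[-1/2,1/2]$. In the *race*, the agents choose real positions $a$ and $b$. Their rewards are, respectively,
$$\psi(a-b)-\tfrac12(a-b)^2\qquad\text{and}\qquad\psi(b-a)-\tfrac12(a-b)^2 .$$
These rewards differ by at most 1.

**Lemma 3** *Let $a,b$ be independent and finitely supported, with means $\bar a,\bar b$. The gain of agent 1 from switching to $\bar b+\frac12$ and the gain of agent 2 from switching to $\bar a+\frac12$ sum to at least $\frac12$. Moving either target by $r\le\frac12$ lowers its gain by at most $2r$.*

*Proof:* At position $a'$, agent 1 earns
$$\mathbb E\,\psi(a'-b)-\tfrac12(a'-\bar b)^2-\tfrac12\operatorname{Var}b .$$
This is 2-Lipschitz in $a'$ for $|a'-\bar b|\le1$, which gives the second claim.

The inequality $\psi(t)\ge t-t^2/2$ holds for all real $t$. So at $a'=\bar b+\frac12$ the first term is at least $\frac38-\frac12\operatorname{Var}b$, and agent 1 earns at least $\frac14-\operatorname{Var}b$. Likewise, agent 2 earns at least $\frac14-\operatorname{Var}a$ at its target. The current values sum to $-\mathbb E(a-b)^2\le-\operatorname{Var}a-\operatorname{Var}b$. ∎

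### C. A base game for the race to drive

The race can steer one scalar. We therefore need a hard game whose conflict of interest passes through one scalar. We start from the following result.

**Fact 1** ([16, Theorem 4.1], after an affine change of variables and rescaling) *The following problem is PPAD-hard. The input consists of*

- *$f(z)=\frac12z^\top Qz+\ell^\top z$, with $Q$ symmetric and $|\ell_k|+\sum_l|Q_{kl}|\le1$ for all $k\in[n]$;*
- *a set $J\subseteq[n]$ of minimizing coordinates;*
- *a tolerance $\rho\in(0,1]$ with $1/\rho\le\mathrm{poly}(n)$.*

*The task is to find $z\in[-1,1]^n$ such that, for all $z'\in[-1,1]$,*
$$\partial_kf(z)(z'-z_k)\le\rho\quad(k\notin J),\qquad-\partial_kf(z)(z'-z_k)\le\rho\quad(k\in J). \tag{7}$$

Let $d\ge3$ be odd, let $\sigma=d^{-6}$, and read indices in $[d]$ cyclically. The *staircase game* $(A,B)$ has
$$A_{i,i}=1+(2i-1)\sigma,\qquad A_{i+1,i}=1+2i\sigma\qquad(i=1,\dots,d),$$
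with all other entries of $A$ zero. The matrix $B$ equals $A$, except that $B_{1,d}=1$. For every $i$, including $i=d$,
$$A_{i+1,i}=A_{i,i}+\sigma,\qquad B_{i+1,i+1}=B_{i+1,i}+\sigma. \tag{8}$$
Let $E$ be the matrix obtained by setting $\sigma=0$. Then $(Ev)_i=v_{i-1}+v_i$ and $(E^\top v)_i=v_i+v_{i+1}$.

**Lemma 4** *The staircase game has the following properties.*

1. *For $\tau<\sigma/(2d)$, every τ-WSNE has full support.*
2. *If $\sum_iv_i=0$, then $\|v\|_\infty\le2d\operatorname{osc}(Av)$ and $\|v\|_\infty\le2d\operatorname{osc}(B^\top v)$.*
3. *There is an equilibrium $(x^*,y^*)$, computable in polynomial time, for which $Ay^*$ and $B^\top x^*$ are constant vectors. All its probabilities are $(1+O(d^{-4}))/d$.*

*Proof:* Suppose $x_i>0$ and $y_{i-1}=0$. By (8), row $i+1$ earns at least $\sigma y_i$ more than row $i$, so $y_i<1/(2d)$. Row $i$ then earns less than $1/d$, while the average row earns at least $2/d$. This is a contradiction, so $x_i>0$ implies $y_{i-1}>0$. Comparing columns $j$ and $j+1$ in the same way shows that $y_j>0$ implies $x_j>0$. Following these implications around the cycle proves item 1.

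We have $(Ev)_{i+1}-(Ev)_i=v_{i+1}-v_{i-1}$. Steps of length two reach all indices because $d$ is odd. So if $\sum_iv_i=0$, then
$$\|v\|_\infty\le d\operatorname{osc}(Ev)\le d\operatorname{osc}(Av)+8d^2\sigma\|v\|_\infty .$$
Since $8d^2\sigma\le1/2$, item 2 follows for $A$. The proof for $B^\top$ is the same.

An equilibrium exists by Nash's theorem, and item 1 makes $Ay^*$ and $B^\top x^*$ constant. By item 2, these linear equations have a unique solution among vectors summing to one. Applying item 2 to the difference from the uniform distribution bounds that difference by $8d\sigma$. ∎

**Lemma 5** *From an instance of Fact 1 one can construct, in polynomial time, a game $(R^0,C^0)$ and a number $\epsilon_0\ge1/\mathrm{poly}(n)$ with the following properties. The entries lie in $[-2,2]$, and $C^0=R^0-\Delta e_{i^*}e_{j^*}^\top$ for some actions $i^*,j^*$ and some $\Delta\in[0,1]$. Every $\epsilon_0$-NE yields a solution of (7) in polynomial time.*

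*Proof:* All implied constants in this proof are absolute. Choose $\lambda=\Theta(\rho)$ so that $1/\lambda$ is an integer and $\lambda/\rho$ is sufficiently small. Set $\theta=\lambda^2$ and $N=1/\theta$. Let $d$ be the least odd integer with $d\ge3n+nN+2$, and put $\kappa=d^{-12}$. Note that $\theta\ge1/d$.

**Actions.** Each action has a *footprint*, which is a distribution on $[d]$. We write $\hat x,\hat y$ for the expected footprints of $x,y$. Each agent starts with one action of footprint $e_i$ for each $i\in[d]$. We then make two changes.

- Assign a distinct index in $\{3n+2,\dots,d-1\}$ to each pair $(k,l)\in[n]\times[N]$. Replace the action at that index by two copies, $(k,l,+)$ and $(k,l,-)$.
- For each $k\in J$, call the actions at $3k-1$ and $3k+1$ *tolled*, and add a *bundle* action. Its footprint is $x^*$ (for agent 2, $y^*$) conditioned on these two indices. Both of its weights are $\frac12+O(d^{-4})$.

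The copies will encode variables that the agents maximize. The tolls and bundles will reverse the direction of optimization for $k\in J$.

**Rewards.** Define
$$u_{kl}=d\,\big(x_{(k,l,+)}-x_{(k,l,-)}\big),\qquad z_k=\frac1N\sum_lu_{kl},$$
and define $v_{kl}$ and $w_k$ from $y$ in the same way. Put
$$\xi=\hat x-x^*,\qquad\zeta=\hat y-y^*,\qquad r_k=e_{3k-1}-e_{3k+1}.$$
Let $t_k=\langle r_k,\zeta\rangle/\kappa$ for $k\in J$, and $t_k=0$ otherwise. With $M=I+\lambda Q/2$ and thresholds $c_l=(2l-1-N)/N$, set
$$F=2Mw+\lambda\ell+(1+\lambda)t,\qquad H=z^\top F-\frac1N\sum_{k,l}c_l(u_{kl}+4v_{kl}).$$
Approximating a response by many threshold variables is an idea also used in [16].

Let $\mathrm{toll}(\cdot)$ be the probability of playing a tolled action. The rewards are
$$\begin{aligned}R^0(x,y)&=A(\hat x,\hat y)-\kappa\,\mathrm{toll}(x)-\kappa\,\mathrm{toll}(y)+\kappa^2H,\\ C^0(x,y)&=R^0(x,y)-2d\sigma\,\hat x_1\hat y_d .\end{aligned}$$
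These expressions are affine in each policy, so they define a bimatrix game. The indices $1$ and $d$ each belong to a single action, so $C^0$ has the stated form.

At a pure profile, $\|z\|_1\le d$, $\|w\|_\infty\le d$ and $\|t\|_\infty\le2/\kappa$. Hence $R^0$ and $C^0$ differ from $A(\hat x,\hat y)$ and $B(\hat x,\hat y)$ by $O(\kappa d)$. In particular, their entries lie in $[-2,2]$.

Let $\epsilon_1=\kappa^2/d$ and $\epsilon_0=(\epsilon_1/9)^2$. Given an $\epsilon_0$-NE, delete the actions that are more than $\sqrt{\epsilon_0}$ from optimal and renormalize, as in [7]. Each agent loses mass at most $\sqrt{\epsilon_0}$, so each action's value changes by at most $4\sqrt{\epsilon_0}$. The result is an $\epsilon_1$-WSNE, which we call $(x,y)$.

**Step 1: the footprints are pinned.** Every index in the support of $\hat x$ or $\hat y$ has weight at least $1/3$ in the footprint of a played action. Therefore $(\hat x,\hat y)$ is an $O(\kappa d)$-WSNE of the staircase game. By Lemma 4, it has full support and
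$$\|\xi\|_\infty,\ \|\zeta\|_\infty=O(\kappa d^2). \tag{9}$$
It follows that $d\hat x_i$ and $d\hat y_i$ are $1+O(\theta)$, that $|z_k|,|w_k|\le1+O(\theta)$, and that $t_k=O(d^2)$. It also follows that
$$\|(A-E)\zeta\|_\infty,\ \|(B-E)^\top\xi\|_\infty=O(\kappa d^{-3})=O(\kappa\theta). \tag{10}$$

**Step 2: the copies take a gradient step.** For agent 1, the advantage of $(k,l,+)$ over $(k,l,-)$ is $2d\kappa^2(F_k-c_l)/N$. Its magnitude exceeds $\epsilon_1$ when $|F_k-c_l|>\theta$. In that case only the better copy is played, so $u_{kl}=\operatorname{sign}(F_k-c_l)+O(\theta)$. At most two thresholds are within θ of $F_k$. Averaging over $l$ gives
$$z_k=\operatorname{clip}(F_k)+O(\theta). \tag{11}$$

For agent 2 the advantage is $8d\kappa^2\big((Mz)_k/2-c_l\big)/N$. Since $|(Mz)_k|/2<1$, the same argument gives $w=Mz/2+O(\theta)$. As $M^2z=z+\lambda Qz+O(\theta)$, we obtain
$$F_k=z_k+\lambda\,\partial_kf(z)+(1+\lambda)t_k+O(\theta). \tag{12}$$

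**Step 3: the effect of a toll.** Put $g_k=(1+\lambda)z_k$. Up to an action-independent constant and an error $O(\kappa^2d^3)=O(\kappa\theta)$, the value of an action is
$$\langle\text{footprint},P\rangle-\kappa\,\mathbf 1\{\text{the action is tolled}\}. \tag{13}$$
Here $P=A\hat y$ for agent 1, and $P=B^\top\hat x+\kappa\sum_{k\in J}g_kr_k$ for agent 2. Let $P_{\max}$ be the largest value of (13) for the agent in question. Every played action attains it up to $O(\kappa\theta)$.

Fix $k\in J$ and consider agent 1. The action at $3k$ is played, so $P_{3k}=P_{\max}+O(\kappa\theta)$. Write
$$P_{3k-1}=P_{\max}+\kappa\nu,\qquad P_{3k+1}=P_{\max}+\kappa\nu',$$
so that $\nu,\nu'\le1$.

The bundle must be played. Otherwise full support would force both tolled actions to be played, giving $\nu,\nu'=1-O(\theta)$, and the bundle would exceed $P_{\max}$. Let $(\beta,1-\beta)$ be the weights of the bundle. Then $\beta\nu+(1-\beta)\nu'=O(\theta)$, and hence
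$$|\nu|\le1+O(\theta),\qquad\nu'=-\nu+O(\theta).$$

Define the imbalance
$$s_k=\frac2\kappa\big[(1-\beta)\hat x_{3k-1}-\beta\hat x_{3k+1}\big].$$
The bundle contributes zero to it. So $s_k>0$ implies that the tolled action at $3k-1$ is played, and then $\nu=1+O(\theta)$. Similarly, $s_k<0$ implies $\nu=-1+O(\theta)$. The bracket vanishes at $x^*$, so (9) gives $s_k=\langle r_k,\xi\rangle/\kappa+O(\theta)$.

The same statements hold for agent 2. Write μ for its counterpart of ν. Its imbalance is $t_k+O(\theta)$.

Two identities connect the agents:
$$(E\zeta)_{3k}-(E\zeta)_{3k+1}=\langle r_k,\zeta\rangle,\qquad(E^\top\xi)_{3k-1}-(E^\top\xi)_{3k}=\langle r_k,\xi\rangle .$$
Since $Ay^*$ and $B^\top x^*$ are constant, these identities and (10) give $\nu=t_k+O(\theta)$ and $\mu=s_k+g_k+O(\theta)$. For an absolute constant $c$, and with matching signs, we conclude that
$$\pm s_k>0\ \Longrightarrow\ t_k=\pm1+O(\theta), \tag{14}$$
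$$|s_k+g_k|\le1+O(\theta), \tag{15}$$
$$\pm t_k>c\,\theta\ \Longrightarrow\ s_k+g_k=\pm1+O(\theta). \tag{16}$$

**Step 4: decoding.** Let $c'$ be a sufficiently large absolute constant.

First take $k\notin J$ with $\partial_kf(z)>c'\lambda$. If $F_k<1$, then (11) gives $z_k\ge F_k-O(\theta)$, which contradicts (12). Thus $z_k=1+O(\theta)$. Likewise, $\partial_kf(z)<-c'\lambda$ gives $z_k=-1+O(\theta)$.

Next take $k\in J$, and suppose $F_k\ge1$. By (11), $g_k=1+\lambda+O(\theta)$, so (15) forces $s_k<0$. Then (14) and (12) give $F_k=O(\lambda)$, a contradiction. The case $F_k\le-1$ is excluded in the same way. So $|F_k|<1$, and (11) and (12) give
$$(1+\lambda)t_k=-\lambda\,\partial_kf(z)+O(\theta).$$
In particular $t_k=O(\lambda)$, so $s_k=0$ by (14). Now (16) shows that $\partial_kf(z)<-c'\lambda$ implies $z_k=1+O(\lambda)$, and that $\partial_kf(z)>c'\lambda$ implies $z_k=-1+O(\lambda)$.

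Clipping $z$ changes each coordinate and each partial derivative by $O(\theta)$. The clipped vector therefore satisfies (7) with tolerance $O(\lambda)\le\rho$. ∎

### D. Attaching the race

In the base game the required accuracy is far smaller than the conflict Δ. The next lemma raises the ratio of accuracy to conflict to its optimal value.

**Lemma 6** *Let $(R^0,C^0)$ and $\epsilon_0$ be as constructed in Lemma 5, and let $1/\delta$ be a positive integer. In time polynomial in the size of the base game, $1/\epsilon_0$ and $1/\delta$, one can construct two games with $\|R-C\|\le1$ and entries of magnitude at most $5m^2$, where $m$ is the larger number of actions, such that:*

1. *in the first, every profile with $\bar G\le1/4-\delta$ yields an $\epsilon_0$-NE of $(R^0,C^0)$;*
2. *in the second, every $(1-\delta)$-WSNE yields an $\epsilon_0$-NE of $(R^0,C^0)$.*

*Proof:* Define the integers
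$$S_1=\frac{100}{\delta\epsilon_0},\qquad S_2=\frac{4S_1}{\epsilon_0},\qquad L=\frac{200S_2}\delta .$$
Agent 1 chooses a base action $i$ and a position $a$. Agent 2 chooses a base action $j$, a direction $\omega\in\{-1,1\}$ and a position $b$. Positions lie in $[-L,2L]$. In the first game they are multiples of $\delta/100$. In the second, $a$ is an even integer and $b$ is an odd integer.

The rewards are $R=\Phi+\omega\psi(a-b)$ and $C=\Phi-\omega\psi(a-b)$, where
$$\Phi=S_2\Big(R^0_{ij}-\Delta\frac aL\mathbf 1\{j=j^*\}\Big)+S_1\,\omega\Big(\mathbf 1\{i=i^*\}-\frac aL\Big)-\frac{(a-b)^2}2. \tag{17}$$
Then $\|R-C\|\le1$, and all entries have magnitude at most $5L^2\le5m^2$.

Take a profile as in item 1 or item 2. In both cases each gap is at most 1. Let $x,y$ be the laws of $i,j$, let $\bar a,\bar b$ be the mean positions, and put $\chi=x_{i^*}-\bar a/L$. Write $G^0_1,G^0_2$ for the gaps of $(x,y)$ in the base game.

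**Small χ gives an equilibrium.** By changing only $i$, agent 1 can gain at least $S_2G_1^0-S_1$. For agent 2, the terms involving $j$ have expectation
$$S_2\big((C^{0\top}x)_j+\Delta\chi\,\mathbf 1\{j=j^*\}\big).$$
So by changing only $j$, it can gain at least $S_2(G^0_2-|\chi|)$. Thus
$$G_1^0\le(1+S_1)/S_2\le\epsilon_0,\qquad G_2^0\le1/S_2+|\chi| .$$
It suffices to prove $|\chi|\le\epsilon_0/2$.

**Large χ starts the race.** Suppose $\chi>\epsilon_0/2$. Then $\bar a<L$. In any action of agent 2, changing ω from $-1$ to $1$ gains at least $2S_1\chi-1\ge50/\delta$. Therefore $\Pr(\omega=-1)\le\delta/50$ in the first game, and $\Pr(\omega=-1)=0$ in the second.

The first two terms of (17) do not involve $b$. They are affine in $a$, with slope of magnitude at most $2S_2/L=\delta/100$.

*First game.* By moving $b$ to the grid point nearest $\bar a$, agent 2 gains at least $\frac12(\bar a-\bar b)^2-2$. Hence $|\bar a-\bar b|\le3$, and both targets of Lemma 3 lie in $[-L,2L]$.

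Consider the two deviations in which an agent changes only its position, to the grid point nearest its target. Their total gain falls short of the bound in Lemma 3 by at most the sum of three losses:

- rounding the targets costs at most $4\delta/100$;
- the first two terms of (17) cost at most $4\delta/100$, since the mean of $a$ moves by at most 4;
- the event $\omega=-1$ changes each of the four expected rewards involved by at most $\delta/50$.

So $G_1+G_2\ge\frac12-\frac{16}{100}\delta$. This contradicts $\bar G\le\frac14-\delta$.

*Second game.* Take a played action whose position $a_0$ is lowest among the played actions of both agents. Since $a_0\le\bar a<L$, its owner may raise that position to $a_0+2$. By parity, every played position of the opponent is either $a_0+1$ or at least $a_0+3$.

Against $a_0+1$, the quadratic term is unchanged and the ψ term gains 1. Against the other positions, the ψ term is unchanged and the quadratic term gains at least 4. The remaining terms cost at most $2\delta/100$. The played action is therefore more than $1-\delta$ from optimal, a contradiction.

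If $\chi<-\epsilon_0/2$, then $\bar a>0$ and the preferred direction is $\omega=-1$. The same arguments apply with all moves reflected, and the targets again lie in $[-L,2L]$. ∎

### E. Proof of Main Result

*Proof of (a):* Normalize the game by Lemma 1. It suffices to prove each bound with $O(\delta)$ in place of δ, since δ can then be rescaled.

We first bound the sensitivity of Algorithm 1. The map $U\mapsto\operatorname{softmax}(\eta U)$ is $2\eta$-Lipschitz from $\ell_\infty$ to $\ell_1$. The scores are $O(K)$-Lipschitz in $p$, and in $(X_t,Y_t)$ with the $\ell_1$ norm. Each round thus amplifies a perturbation by a factor of at most $1+O(\eta K/T)$, and the whole run by at most $e^{O(\eta K)}$. Consequently, polynomially many bits of precision suffice, and the exact output is $e^{O(\eta K)}$-Lipschitz in $p$.

Take as anchor a pure profile maximizing Φ. By Lemma 1 it is an α-WSNE, which proves (a4). For this anchor $\Gamma=0$, so Lemma 2 with $p=1/2$ proves (a1).

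For (a2), keep this anchor and observe that
$$pq(1+|p-q|)=2\max(p,q)^2\min(p,q)\le\frac8{27}.$$
Let $\phi(p)$ be the value of $G_1-G_2$ at the output. Lemma 2 gives $\phi(0)\ge-\delta$ and $\phi(1)\le\delta$. Bisect $[0,1]$, evaluating φ within δ and keeping $\phi\ge-\delta$ at the left endpoint and $\phi\le\delta$ at the right endpoint. By the Lipschitz bound, $O(\eta K+\ln(1/\delta))$ steps give a $p$ with $|\phi(p)|\le2\delta$. At this $p$,
$$\max(G_1,G_2)\le pG_1+qG_2+|\phi(p)|\le\frac{8\alpha}{27}+3\delta .$$

For (a3), use $p=1/2$ and any anchor with $x^\circ=y^\circ$. Symmetry gives $x_t=y_t$ for all $t$, so the output is symmetric and $G_1=G_2$. If $\Gamma>\delta$, restart with the iterate of largest potential as the new anchor. Each restart raises the anchor's potential by more than δ, so there are $O(1/\delta)$ restarts. The last run has $\Gamma\le\delta$, and (2) gives $G_1=G_2\le\alpha/4+2\delta$.

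*Proof of (b):* An exact equilibrium solves all three problems, so they lie in PPAD (see [7]). For hardness, decrease δ so that $1/\delta$ is an integer. Apply Lemmas 5 and 6 to the problem of Fact 1, and divide all rewards by $5L^2$. The resulting games have entries in $[-1,1]$ and satisfy $\|R-C\|\le\alpha:=1/(5L^2)$. They have the α-potential $(R+C)/2$, and $1/\alpha\le5m^2$. This proves (b1) and (b3).

For (b2), take a game from (b1) and let each agent choose a pair consisting of a row and a column. Define
$$R'\big((i,j),(i',j')\big)=\tfrac12\big(R_{ij'}+C_{i'j}\big),\qquad C'=R'^\top .$$
This game is symmetric, and $\|R'-C'\|\le\alpha$. Suppose the two policies have marginals $(x,y)$ and $(x',y')$. Their gaps are
$$\tfrac12\big[G_1(x,y')+G_2(x',y)\big]\qquad\text{and}\qquad\tfrac12\big[G_1(x',y)+G_2(x,y')\big].$$
These sum to $\bar G(x,y')+\bar G(x',y)$. Hence any ϵ-NE of the symmetric game gives a profile of the original game with $\bar G\le\epsilon$. ∎

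## V. Conclusion

For bimatrix games with an α-potential, we located the boundary between efficient computation and PPAD-hardness in three cases. It is $\alpha/4$ for the average Nash gap, $\alpha/4$ for ϵ-NE of symmetric games, and α for well-supported equilibria. An error floor proportional to α is therefore unavoidable for efficient algorithms in constrained Markov games, already with two agents and one state, unless PPAD is solvable in polynomial time.

We have not determined the exact constant for ϵ-NE of asymmetric bimatrix games, where the interval from $1/4$ to $8/27$ remains open. Our algorithm also does not address more agents, more states or coupled constraints.

## References

[1] D. Monderer and L. S. Shapley, "Potential games," *Games and Economic Behavior*, vol. 14, 1996.

[2] O. Candogan, A. Ozdaglar, and P. A. Parrilo, "Dynamics in near-potential games," *Games and Economic Behavior*, vol. 82, 2013.

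[3] X. Guo, X. Li, C. Maheshwari, S. Sastry, and M. Wu, "Markov α-potential games," arXiv:2305.12553.

[4] S. Das and C. Eksin, "Learning Nash in constrained Markov games with an α-potential," *IEEE Control Systems Letters*, 2024.

[5] C. Chen and Y. Zhang, "Fast rates in α-potential games via regularized mirror descent," arXiv:2605.00268, 2026.

[6] A. Kalanther, S. Bharvirkar, S. Sastry, and C. Maheshwari, "NePPO: Near-potential policy optimization for general-sum multi-agent reinforcement learning," arXiv:2603.06977, 2026.

[7] X. Chen, X. Deng, and S.-H. Teng, "Settling the complexity of computing two-player Nash equilibria," *Journal of the ACM*, vol. 56, no. 3, 2009.

[8] A. Rubinstein, "Settling the complexity of computing approximate two-player Nash equilibria," in *Proc. FOCS*, 2016.

[9] R. J. Lipton, E. Markakis, and A. Mehta, "Playing large games using simple strategies," in *Proc. ACM EC*, 2003.

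[10] C. Daskalakis, A. Mehta, and C. Papadimitriou, "A note on approximate Nash equilibria," *Theoretical Computer Science*, vol. 410, no. 17, 2009.

[11] H. Tsaknakis and P. G. Spirakis, "An optimization approach for approximate Nash equilibria," *Internet Mathematics*, vol. 5, no. 4, 2008.

[12] A. Deligkas, M. Fasoulakis, and E. Markakis, "A polynomial-time algorithm for 1/3-approximate Nash equilibria in bimatrix games," *ACM Transactions on Algorithms*, vol. 19, 2023.

[13] C. Daskalakis, "On the complexity of approximating a Nash equilibrium," *ACM Transactions on Algorithms*, vol. 9, 2013.

[14] A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos, "Tight inapproximability for graphical games," arXiv:2209.15151.

[15] Y. Freund and R. E. Schapire, "Adaptive game playing using multiplicative weights," *Games and Economic Behavior*, vol. 29, 1999.

[16] M. Bernasconi, M. Castiglioni, A. Celli, and A. Hollender, "The complexity of min-max optimization for quadratic polynomials," arXiv:2606.17000, 2026.

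[17] I. Anagnostides, I. Panageas, T. Sandholm, and J. Yan, "The computational complexity of team zero-sum games," arXiv:2606.16139, 2026.

[18] M. Bernasconi and M. Castiglioni, "The complexity of min-max optimization with product constraints," in *Proc. STOC*, 2026, arXiv:2602.04665.

[19] A. Wald, "Generalization of a theorem by v. Neumann concerning zero sum two person games," *Annals of Mathematics*, vol. 46, 1945.

[20] L. S. Shapley, "Some topics in two-person games," in *Advances in Game Theory*. Princeton University Press, 1964.
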